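# How Many Rounds Does a Bit Budget Need? Minimax Rates for Private Federated Learning in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mohammadi et al. analyze a private federated algorithm that divides an uplink budget $B=KM\beta$ among $K$ rounds, $M$ devices per round and $\beta$ bits per message. We determine how well any protocol can use such a budget. We consider smooth, strongly convex losses with bounded gradients, a large device population, and unrestricted downlink and local computation. The dimension $d$, the number of rounds and the loss constants are fixed. With $n$ records per device and $\varepsilon$-differentially private messages, let $\rho=\min\{\beta,n\varepsilon,n^2\varepsilon^2\}$. For $d\ge5$ and $M\rho\ge1$, the minimax mean squared error has order $1/(M\min\{1,\rho\})+(M\rho)^{-2K/d}$. At a fixed privacy level, error $O(1/B)$ therefore takes exactly $\lceil d/2\rceil$ rounds. A Lipschitz Hessian lowers this number to $\lceil\log_2(1+d/4)\rceil$. We also find the exact rate for regularized Huber regression with one record per device. There, with few rounds and no privacy constraint, one-bit messages are polynomially worse than longer messages under the same budget.

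**Index Terms—** Federated Learning, Differential Privacy, Communication Constraints, Round Complexity, Minimax Lower Bounds

## I. Introduction

Federated learning fits a shared model to data that remain on many devices. Device $i$ holds a dataset $\mathcal D_i$ of $n$ records and has the objective

$$f_i(x)=\frac1n\sum_{\xi\in\mathcal D_i}\ell(x;\xi),\qquad x\in\mathbb R^d .$$

A server seeks the minimizer $x^*$ of the average objective $f$. Its accuracy is limited by how much the devices can transmit and by how much they may reveal.

### A. Communication Overhead

Mohammadi et al. [1] couple periodic aggregation, partial participation and model compression through one constraint,

$$B=KM\beta. \tag{1}$$

Here $K=T/E$ when $T$ iterations are run with $E$ local steps per round. Their Theorem 1 bounds $\mathbb E\|x_K-x^*\|^2$ for a private version of FedPaq, and they conclude that $\beta$ should be small.

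That bound contains the terms $48L\lambda^2/(\mu^3T)$ and $128G^2(E-1)^2/(\mu^2T)$, whose constants are defined in Section III. Their sum is $\Omega(1/K)$ for every $E$, $M$ and $\beta$. The bound thus certifies error $O(1/B)$ only with order $B$ rounds. Large-batch gradient descent needs $O(\log B)$ rounds. We ask how many rounds the best protocol needs, and whether it also prefers short messages.

### B. Local Differential Privacy

The server in [1] is untrusted, so every message is randomized on the device. This limits the information in a message even when the message is long. An optimal division of (1) must account for both limits.

### C. Contributions

We give matching upper and lower bounds over all protocols, with $d$, $K$ and the loss constants fixed.

1. Theorem 1 gives the minimax error for smooth, strongly convex losses as a function of $M$, $\beta$, $n$ and $\varepsilon$, with and without a Lipschitz Hessian.
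2. Theorem 2 does the same for regularized Huber regression with $n=1$. In the term that depends on the number of rounds, $M\beta$ is replaced by $M2^\beta$ until privacy becomes the binding constraint.

The bounds match up to constants, except for one pair $(d,K)$ per class, with $d\le4$ and $K=1$, where a squared logarithm remains. The constants may be exponential in $d$, so these are large-budget results.

### D. Related Works

The closest work is that of Salehkaleybar, Sharifnassab and Golestani [2]. For one round and no privacy, they obtain the squared-error rate $1/M+(M\beta)^{-2/d}$ up to logarithmic factors, using a multiresolution estimator and messages of at least logarithmic length. Theorem 1 treats every $K$, includes privacy, and removes the logarithms. One-bit messages suffice here because our server may instruct each device separately.

Smith, Thakurta and Upadhyay [3] asked whether locally private learning needs interaction. One-round protocols appear in [3], [4]. Dagan and Feldman [5] proved one-round lower bounds for linear models in high dimension. The multi-round optimization bounds of [3], [6], [7] restrict the oracle or the update rule. Assadi, Karpov and Zhang [8] proved round–communication trade-offs for exact low-dimensional linear programming. We know of no earlier matching bounds for $K\ge2$ in the setting of either theorem.

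Our protocol combines the multiresolution idea of [2], a hemisphere-type randomizer [11] and a factorization mechanism [13]. The lower bound in Theorem 1 embeds pointer chasing [9], which was used for local privacy in [10]. The lower bound in Theorem 2 nests moment-matching constructions in the spirit of [5], [14]. It relies on the classical smoothing estimate for the Radon transform [15]; see [16] for a related discrepancy bound for half-planes. The first term of each rate is classical [11], [12].

## II. Private Federated Learning with Few Rounds

### A. Federated Learning Algorithms

We use the large-population form of the regime $N\gg M$ in [1], where $N$ is the number of devices. A population is a distribution over datasets, and $f=\mathbb E f_i$. In each round, a protocol does the following.

1. The server contacts $M$ fresh, independent devices.
2. Using the history and public randomness, it assigns a randomized encoder to each device.
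3. The devices simultaneously apply their encoders to their datasets and return the results.

After $K$ rounds, the server outputs $\hat x$. The history includes all public randomness.

### B. Communication Constraints

Every message has $\beta\ge1$ bits. As in (1), the downlink is not charged. Local computation is unrestricted.

### C. Privacy Measure

Two datasets are adjacent if they differ in one record. Every encoder must satisfy one of two conditions on its output laws $P,P'$ for adjacent datasets.

- **Pure privacy:** $P\le e^\varepsilon P'$, where $\varepsilon=\infty$ means no privacy. Put $\rho=\min\{\beta,n\varepsilon,n^2\varepsilon^2\}$.
- **Concentrated privacy** [17], which the Gaussian mechanism satisfies: $D_a(P\|P')\le a\varepsilon^2/2$ for every Rényi order $a>1$. Put $\rho=\min\{\beta,n^2\varepsilon^2\}$.

We use three standard facts [17]. Pure privacy implies concentrated privacy with the same $\varepsilon$. Under composition, the values $\varepsilon$ add in the pure case and the values $\varepsilon^2$ add in the concentrated case. For two arbitrary datasets, each condition holds with $n\varepsilon$ in place of $\varepsilon$.

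Mutual information is at most the largest pairwise Kullback–Leibler divergence between output laws, and at most $\beta\ln2$. Hence, for every input distribution,

$$I(\text{dataset};\text{message})\le\rho\quad\text{nats}. \tag{2}$$

## III. Minimax Rates Under Heterogeneity

Let $\mathcal X=[-1,1]^d$. Fix $L>\mu>0$, $G\ge L\sqrt d$, $\lambda>0$ and $H>0$.

**Assumption 1.** Every loss is $L$-smooth and $\mu$-strongly convex, and $\|\nabla\ell\|\le G$ on $\mathcal X$.

**Assumption 2.** $\mathbb E\|\nabla f_i(x)-\nabla f(x)\|^2\le\lambda^2$ for all $x\in\mathcal X$.

**Assumption 3.** $\nabla f(x^*)=0$ for some $x^*\in\mathcal X$.

**Remark 1.** These are the assumptions of [1] on the losses, with the gradient bound imposed on each record and only on $\mathcal X$. A strongly convex function cannot have bounded gradients on all of $\mathbb R^d$.

Let $\mathcal R_1$ be the infimum over protocols of the supremum of $\mathbb E\|\hat x-x^*\|^2$ over losses and populations satisfying these assumptions. Define $\mathcal R_2$ in the same way for losses that also have $H$-Lipschitz Hessians. The symbol $\asymp$ hides factors that depend only on $d$, $K$ and the constants above.

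**Theorem 1.** *Let $s\in\{1,2\}$ and $e_K=s+s^2+\dots+s^K$. Under either privacy condition, if $M\rho\ge1$ and $(d,K)\ne(2s,1)$, then*

$$\mathcal R_s\asymp\frac1{M\min\{1,\rho\}}+(M\rho)^{-2e_K/d}.$$

*If $(d,K)=(2s,1)$, the lower bound is unchanged and the upper bound has an extra factor $\ln^2(eM\rho)$.*

The hard losses for Theorem 1 have long descriptions. We next consider a fixed loss whose records are only $d$ numbers. For $w\in[-1,1]^{d-1}$, $y\in\mathbb R$ and $\tilde w=(w,1)$, let

$$\ell(x;w,y)=\frac\mu2\|x\|^2+\operatorname{hub}(\langle\tilde w,x\rangle-y),\qquad \operatorname{hub}'(t)=\max\{-1,\min\{1,t\}\}.$$

Assumptions 1 and 2 hold with constants depending on $d$ and $\mu$. Let $\mathcal R_{\rm hub}$ be the minimax error over populations with this loss that satisfy Assumption 3.

**Theorem 2.** *Let $d\ge2$ and $n=1$, impose pure privacy, and put $\chi=\min\{2^\beta,e^\varepsilon\}\min\{1,\varepsilon^2\}$. If $M\varepsilon^2\ge1$ and $(d,K)\ne(3,1)$, then*

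$$\mathcal R_{\rm hub}\asymp\frac1{M\min\{1,\varepsilon^2\}}+(M\chi)^{-2K/(d-1)}.$$

*If $(d,K)=(3,1)$, the lower bound is unchanged and the upper bound has an extra factor $\ln^2(eM)$.*

**Remark 2.** The pure-privacy rates also hold for $(\varepsilon,\delta)$-privacy when $ne^{n\varepsilon}\delta\le c/M^2$ for a sufficiently small constant $c$. This is proved in Section V-D.

### A. Impacts of Communication Constraints

Fix $d\ge5$, $n$ and $\varepsilon$, and let $B$ grow.

*1) Partial Participation vs. Periodic Aggregation.* The theorems give the following round counts. With fewer rounds, no choice of $M$ and $\beta$ attains error $O(1/B)$.

| Losses | Minimax error with $\beta=1$ | Rounds for error $\Theta(1/B)$ |
|---|---|---|
| Assumptions 1–3 | $B^{-\min\{1,\,2K/d\}}$ | $\lceil d/2\rceil$ |
| With Lipschitz Hessian | $B^{-\min\{1,\,(2^{K+2}-4)/d\}}$ | $\lceil\log_2(1+d/4)\rceil$ |
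| Huber regression, $n=1$ | $B^{-\min\{1,\,2K/(d-1)\}}$ | $\lceil(d-1)/2\rceil$ |

*2) Model Compression vs. Participation.* In Theorem 1, the choice $\beta=1$ is optimal up to constants, since $M\rho\le B/K$. This supports the recommendation of [1] in the worst case.

The recommendation can fail for a particular model. For Huber regression without privacy and $K<(d-1)/2$, one-bit messages give error $\Theta(B^{-2K/(d-1)})$. The best division of the same budget has $\beta\asymp\log B$ and error $\Theta((\log B)/B)$.

*3) Impact of Privacy Measure.* In Theorem 1, privacy caps the useful message length at $\max\{1,n\varepsilon\}$ bits in the pure case and $\max\{1,n^2\varepsilon^2\}$ bits in the concentrated case. In Theorem 2, every fixed finite $\varepsilon$ makes the last row of the table optimal over all message lengths.

## IV. Achievability

We write $C$ for constants of the kind hidden by $\asymp$, and $C_m$ when they also depend on $m$. Let $\|X\|_{L^m}=(\mathbb E\|X\|^m)^{1/m}$.

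A round starts from a center $z\in\mathcal X$ and a radius $0<r\le C$. It uses the boxes

$$Q_j=\{x\in\mathcal X:\|x-z\|_\infty\le2^jr\},\qquad j=0,1,\dots,$$

up to the first one that equals $\mathcal X$. The larger boxes let the server recover from a poor center, which avoids logarithmic losses.

### A. From Gradient Estimates to the Minimizer

**Lemma 1.** *Given a positive function $\Delta$, let $r_0=1$ and $r_{k+1}=\Delta(r_k)$. Suppose that, for every $z$ and every $r\in\{r_0,\dots,r_{K-1}\}$, one round produces maps $\hat g_j$ with*

$$\|\hat g_j(x)-\nabla f(x)\|_{L^m}\le C_m8^j\Delta(r)\qquad(x\in Q_j,\ m\ge2). \tag{3}$$

*Then $K$ rounds achieve $\mathbb E\|\hat x-x^*\|^2\le Cr_K^2$.*

*Proof.* Write $\Delta=\Delta(r)$, and let $\mathcal G_j$ be a maximal $16^j\Delta$-separated subset of $Q_j$. The server selects the pair $(\hat\jmath,z^+)$ minimizing $\|\hat g_j(x)\|+16^j\Delta$ over all $j$ and $x\in\mathcal G_j$.

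Put $\zeta_j=\hat g_j-\nabla f$ and

$$t_{j,x}=16^j\Delta+\tfrac\mu2\|x-x^*\|,\qquad Z=\max_{j,\ x\in\mathcal G_j}\big(\|\zeta_j(x)\|-t_{j,x}\big)_+.$$

Let $m'=3m+d+1$. A packing bound gives $\sum_{x\in\mathcal G_j}t_{j,x}^{-m'}\le C_m(16^j\Delta)^{-m'}$. Therefore

$$\mathbb EZ^m\le\sum_{j,x}\frac{\mathbb E\|\zeta_j(x)\|^{m+m'}}{t_{j,x}^{m'}}\le C_m\Delta^m\sum_j2^{j(3m-m')}\le C_m\Delta^m.$$

Let $Q_{j_0}$ be the first box containing $x^*$, and let $x_0\in\mathcal G_{j_0}$ lie within $16^{j_0}\Delta$ of $x^*$. By strong convexity,

$$\mu\|z^+-x^*\|\le\|\nabla f(z^+)\|\le\|\hat g_{\hat\jmath}(z^+)\|+t_{\hat\jmath,z^+}+Z.$$

The selection rule and smoothness now give

$$\tfrac\mu2\|z^+-x^*\|\le(L+1)16^{j_0}\Delta+\|\zeta_{j_0}(x_0)\|+Z.$$

Since $2^{j_0}\le1+2\|z-x^*\|/r$, we obtain

$$\|z^+-x^*\|_{L^m}\le C_m\Delta(r)\big(1+\|z-x^*\|/r\big)^4. \tag{4}$$

Start at $z_0=0$, and run round $k+1$ with $(z_k,r_k)$. Apply (4) conditionally on $z_k$, using the moment of order $4m$ from the previous round. Induction gives $\|z_k-x^*\|_{L^m}\le C_mr_k$ for all $m\ge2$ and $k\le K$. ∎

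### B. Upper Bound in Theorem 1

Set $p=d$ and $J=\lceil p^{-1}\log_2(M\rho)\rceil$. The next subsection reuses the calculation with $p=d-1$.

*1) Interpolation.* Let $g=\nabla\ell(\cdot;\xi)$. Cut each side of $Q_j$ into $2^l$ equal pieces, and let $I_{jl}g$ be the piecewise multilinear interpolant on this grid. Interpolation takes convex combinations of nodal values and reproduces affine maps. Hence

$$\sup_{Q_j}\|I_{jl}g-g\|\le C(2^{j-l}r)^s. \tag{5}$$

Let $c_{jl}(\xi)$ list the values of $I_{jl}g-I_{j,l-1}g$ at the nodes of level $l$, with $I_{j,-1}=0$. There are $O(2^{lp})$ nodes. Thus $\|c_{jl}(\xi)\|\le R_{jl}$, where

$$R_{j0}=C,\qquad R_{jl}=C(2^jr)^s\,2^{l(p/2-s)}\quad(1\le l\le J).$$

Put $\Gamma_j=\sum_lR_{jl}$. Concatenate the vectors $c_{jl}(\xi)/\sqrt{2^{j+1}\Gamma_jR_{jl}}$ over all $j$ and $l$. The squared norm is at most $\sum_j2^{-j-1}\le1$, so one additional coordinate turns the result into a unit vector $c(\xi)$.

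The differences $I_{jl}g-I_{j,l-1}g$ sum to $I_{jJ}g$, and the interpolation weights at a point have Euclidean norm at most one. Each coordinate of $I_{jJ}g(x)$ therefore equals $\langle v,c(\xi)\rangle$ for a known vector $v$ with

$$\|v\|^2\le\sum_l2^{j+1}\Gamma_jR_{jl}=2^{j+1}\Gamma_j^2. \tag{6}$$

*2) Messages.* Let $\beta'=\max\{1,\lfloor\rho\rfloor\}\le\beta$ and $\alpha=\frac14\min\{1,\sqrt\rho\}$. Then $\alpha^2\beta'\ge\rho/32$. Each device sends $\beta'$ signs. For each sign, it receives a fresh public standard Gaussian vector $\gamma$ and draws $Y\in\{\pm1\}$ with mean

$$\frac\alpha n\sum_{\xi\in\mathcal D_i}\operatorname{sign}\langle\gamma,c(\xi)\rangle.$$

Both outcomes have probability at least $1/4$, and replacing a record changes these probabilities by at most $\alpha/n$. Each sign is thus purely private with parameter $4\alpha/n$. In the pure case, $4\alpha\beta'\le n\varepsilon$. In the concentrated case, $16\alpha^2\beta'\le n^2\varepsilon^2$. Composition gives the required privacy.

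*3) Estimation.* For a unit vector $c$, we have $\mathbb E[\gamma\operatorname{sign}\langle\gamma,c\rangle]=\sqrt{2/\pi}\,c$. The server forms each coordinate of $\hat g_j(x)$ by averaging $\sqrt{\pi/2}\,Y\langle v,\gamma\rangle/\alpha$ over all $M\beta'$ signs.

Given the datasets, these terms are independent, and their average has the mean given by the sampled devices' interpolants. An average of $k$ independent centered variables with $L^m$ norms at most $b$ has $L^m$ norm at most $C_mb/\sqrt k$, by the Marcinkiewicz–Zygmund inequality. Apply this to the signs and then to the sampled devices. With (5) and (6), it gives

$$\|\hat g_j(x)-\nabla f(x)\|_{L^m}\le C_m\Big(\frac{2^{j/2}\Gamma_j}{\sqrt{M\rho}}+\frac1{\sqrt M}+(2^{j-J}r)^s\Big). \tag{7}$$

Summing the geometric series in $\Gamma_j$ proves (3) with $\Delta(r)=\Delta_0+\tau r^s$, where

$$\Delta_0=(M\min\{1,\rho\})^{-1/2},\qquad \tau=\begin{cases}(M\rho)^{-s/p},&p\ne2s,\\ (M\rho)^{-1/2}\ln(eM\rho),&p=2s.\end{cases}$$

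If $p\ne2s$, the relation $e_{k+1}=se_k+s$ gives $r_K\le C\big(\Delta_0+(M\rho)^{-e_K/p}\big)$. If $p=2s$, then $r_1=\Delta_0+\tau$, and $r_k\le C(\Delta_0+\tau^2)\le C\Delta_0$ for $k\ge2$. Lemma 1 completes the proof. ∎

### C. Upper Bound in Theorem 2

Use one sign per device, with $s=1$, $p=d-1$ and $\rho$ replaced by $\min\{1,\varepsilon^2\}$. Let $i$ be the largest positive integer with $2^{ip+2}\le\min\{2^\beta,e^\varepsilon\}$, or $0$ if there is none. Then $2^{ip}\rho\asymp\chi$.

The device spends $ip$ bits naming a point $w_0$ with $\|w-w_0\|_\infty\le2^{-i}$. Write $x=(x',x_d)$, and pass to the coordinates $(x',t)$ with $t=\langle w_0,x'\rangle+x_d$. The term $\mu x$ of the gradient is known. The remaining term is

$$g=\tilde w\operatorname{hub}'\big(t+\langle w-w_0,x'\rangle-y\big).$$

In the new coordinates, enclose $Q_j$ in the cube of half-side $d2^jr$ centered at $z$. At level $l\le J+i$, cut the $t$-axis into $2^l$ pieces and every other axis into $2^{(l-i)_+}$ pieces. The argument of $\operatorname{hub}'$ varies by at most $C2^{j-l}r$ on a cell, so (5) still holds.

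The map $g$ is affine away from two hyperplanes. Each hyperplane meets $O(1)$ cells in each of the $2^{(l-i)_+p}$ columns parallel to the $t$-axis. Interpolation is exact on all other cells. Hence $c_{jl}$ has $O(2^{(l-i)_+p})$ nonzero entries, and we may take

$$\Gamma_j\le C2^j\Big(1+2^{-i}r\sum_{l=1}^J2^{l(p/2-1)}\Big).$$

The error of the finest interpolant is at most $C2^{j-J-i}r$.

If $i=0$, privacy was proved above. If $i\ge1$, the device replaces its whole $(ip+1)$-bit message by a uniform one with probability $1/2$. Likelihood ratios are then at most $1+2^{ip+1}\le e^\varepsilon$. The server uses the vector $v$ belonging to the reported $w_0$ and doubles its estimate. A uniform message contributes mean zero, so the conditional mean is unchanged.

The calculation in (7) now gives $\Delta(r)=\Delta_0+2^{-i}\tau r$. For $p\ne2$, we have $2^{-i}\tau\asymp(M\chi)^{-1/(d-1)}$. The case $p=2$ is handled as before. Lemma 1 completes the proof. ∎

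## V. Lower Bounds

In the first two arguments, the population consists of equally likely groups. All records in group $k$ are identical and are determined by a random variable $T_k$. These variables are independent. We add each speaker's group to the history, which can only help the server.

The likelihood of a history is a product with one factor for each group. Thus the $T_k$ remain independent given the history, and a message from group $k$ changes only the conditional law of $T_k$. This also holds when only some messages of the latest round are revealed.

### A. The First Term in Both Theorems

Use $S=\lceil4KM\min\{1,\rho\}\rceil$ groups with uniform signs $T_k$, and put $\bar\mu=(L+\mu)/2$. For Theorem 1, group $k$ has the loss $\bar\mu(\|x\|^2/2-cT_kx_d)$, where $c>0$ is small. For Theorem 2, it has the record $(0,T_k/2)$. In both cases, $x_d^*$ is a fixed positive multiple of $\bar T=S^{-1}\sum_kT_k$.

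The posterior means $m_k$ of the signs are martingales. By (2) and Pinsker's inequality, each message increases $\sum_k\mathbb Em_k^2$ by at most $\min\{1,2\rho\}$. Posterior independence gives

$$\mathbb E\operatorname{Var}(\bar T\mid\text{history})\ge\frac{S-2KM\min\{1,\rho\}}{S^2}\ge\frac1{2S}.$$

This proves the first term. For Theorem 2, note that $\min\{1,\rho\}=\min\{1,\varepsilon^2\}$. ∎

### B. The Second Term in Theorem 1

*1) Construction.* Let $D$ be the smallest even integer with $D^d\ge8K^2M\rho$. Divide $[-1,1]^d$ into $D^d$ equal cubes, and let $\mathcal A$ be the set of their centers. For a small constant $c\le1/4$, define

$$h_0=1,\qquad r_k=ch_k^s,\qquad h_{k+1}=r_k/D.$$

Then $r_K\asymp(M\rho)^{-e_K/d}$.

For $v=(v_0,\dots,v_{k-1})\in\mathcal A^k$, put $z(v)=\sum_{j<k}r_jv_j$. The cubes $z(v)+[-h_k,h_k]^d$ have disjoint interiors. Indeed, the children of $v$ tile $z(v)+[-r_k,r_k]^d$, which lies inside the cube of $v$.

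Group $k\in\{0,\dots,K\}$ holds a table $T_k:\mathcal A^k\to\mathcal A$ with independent uniform entries. Choose a smooth function $\psi$ supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Set

$$\phi_k(x)=r_k\sum_{v\in\mathcal A^k}\psi\Big(\frac{x-z(v)}{h_k}\Big)\langle T_k(v),x-z(v)\rangle.$$

The loss of group $k$ is $\bar\mu\big(\|x\|^2/2-(K+1)\phi_k(x)\big)$. For $1\le j\le s+1$, disjointness gives $\|\nabla^j\phi_k\|\le Cr_kh_k^{1-j}\le Cc$, with $C$ independent of $c$. Assumptions 1 and 2 therefore hold for small $c$, as does the Hessian condition when $s=2$.

Define the path $a_k=T_k(a_{<k})$, where $a_{<k}=(a_0,\dots,a_{k-1})$. The point $x^*=\sum_{k=0}^Kr_ka_k\in\mathcal X$ satisfies $\|x^*-z(a_{<k})\|_\infty\le2r_k\le h_k/2$. Hence $\nabla\phi_k(x^*)=r_ka_k$ for every $k$, and $\nabla f(x^*)=0$.

*2) One Level per Round.* Let $\Pi_k$ be the history after round $k$. Let $t_k(v)$ be the total variation distance between the law of $T_k(v)$ given $\Pi_k$ and the uniform law. Put $\delta_k=\mathbb E\,t_k(a_{<k})$, so that $\delta_0=0$.

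Fix $k\ge1$. Condition on $\Pi_{k-1}$, on the public choices and group labels of round $k$, and on that round's messages from group $k$ alone. This determines the function $t_k$ and leaves the law of $T_{k-1}$ as it was given $\Pi_{k-1}$.

Condition further on $a_{<k-1}$, which depends only on $T_0,\dots,T_{k-2}$. The pointer $a_{k-1}$ is then within total variation $t_{k-1}(a_{<k-1})$ of uniform. Since $0\le t_k\le1$,

$$\delta_k\le\delta_{k-1}+\mathbb E\,D^{-d}\sum_{a\in\mathcal A}t_k(a_{<k-1},a)\le\delta_{k-1}+\Big(D^{-d}\,\mathbb E\sum_{v\in\mathcal A^k}t_k(v)^2\Big)^{1/2}.$$

Pinsker's inequality and independence of the entries bound the last expectation by $I(T_k;\Pi_K)/2$. Independence of the tables and (2) give $\sum_kI(T_k;\Pi_K)\le KM\rho$. By Cauchy–Schwarz,

$$\delta_K\le\sqrt{\frac{K^2M\rho}{2D^d}}\le\frac14.$$

Given $\Pi_K$ and $a_{<K}$, the event $|\hat x_1-x_1^*|<r_K/2$ confines the first coordinate of $a_K$ to an open interval of length one. At most half of $\mathcal A$ qualifies, so the event has probability at most $1/2+\delta_K\le3/4$. The mean squared error is at least $r_K^2/16$. ∎

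### C. The Second Term in Theorem 2

The gradient of a Huber loss bends along hyperplanes. We cluster these hyperplanes near a hidden point and alter the cluster without changing its low moments. The following lemma shows that the alteration is hard to detect until the point is known. Let $\mathcal W=[-1,1]^{d-1}$.

**Lemma 2.** *Let $(\sigma_w)_{w\in\mathcal W}$ be a measurable family of signed measures on $[-1,1]$, each with total variation norm at most one and vanishing moments of orders $0,\dots,d-1$. For $\eta>0$ and a bounded, compactly supported $F$ on $\mathcal W\times\mathbb R$, define*

$$A(z)=\int_{\mathcal W}\int F\big(w,\langle\tilde w,z\rangle+\eta t\big)\,\sigma_w(dt)\,dw.$$

*Then $\|A\|^2_{L^2(\mathbb R^d)}\le(2\pi\eta)^{d-1}\|F\|^2_{L^2(\mathcal W\times\mathbb R)}$.*

*Proof.* The Fourier transform in the last coordinate is

$$\hat A(z',\omega)=\int_{\mathcal W}e^{\mathrm i\omega\langle w,z'\rangle}\hat F(w,\omega)\,m_w(\omega)\,dw,\qquad m_w(\omega)=\int e^{\mathrm i\omega\eta t}\sigma_w(dt).$$

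Taylor's theorem gives $|m_w(\omega)|\le\min\{1,|\eta\omega|^d\}$, so $|m_w(\omega)|^2\le|\eta\omega|^{d-1}$. For $\omega\ne0$, Plancherel's theorem gives

$$\int|\hat A(z',\omega)|^2dz'=\Big(\frac{2\pi}{|\omega|}\Big)^{d-1}\int_{\mathcal W}|\hat F\,m_w|^2dw\le(2\pi\eta)^{d-1}\int_{\mathcal W}|\hat F(w,\omega)|^2dw.$$

Integrate over $\omega$. ∎

*1) Populations.* Let $P$ be a law of $(w,b)$ with $w$ uniform on $\mathcal W$ and $|b|\le1$. With probability $1/2$, a device holds $(w,b+1)$ for $(w,b)\sim P$. Otherwise it holds $(0,-3/4)$. Call the resulting objective $f_P$. It is $(\mu+d)$-smooth.

Since $\operatorname{hub}'(t-1)=t_+-1$ for $t\le2$, any two such laws satisfy

$$\nabla f_{P'}(x)-\nabla f_P(x)=\frac12\int\tilde w\,(\langle\tilde w,x\rangle-b)_+\,d(P'-P)\qquad(\|x\|_\infty\le1/d). \tag{8}$$

*2) Nested Clusters.* Let $\theta\le1/(2d)$ be a small constant and let $\eta\le1/2$. Draw $a_0,\dots,a_K$ independently and uniformly from $[-1,1]^d$, and set

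$$z_0=0,\qquad z_{k+1}=z_k+\theta^{k+1}\eta^ka_k.$$

Let $U_k$ be uniform on the slab $\{(w,b):w\in\mathcal W,\ |b-\langle\tilde w,z_k\rangle|\le\eta^k\}$. The slabs are nested, and $\|z_k\|_\infty\le1/d$.

We construct laws $P_k$, depending only on $a_0,\dots,a_{k-1}$, such that

$$\nabla f_{P_k}(z_k)=0,\qquad P_k\ge\theta^kU_k+\frac12\sum_{j<k}\theta^jU_j. \tag{9}$$

Take $P_0=U_0$. At the origin, the two halves of the population have mean gradients $(0,\dots,0,\mp3/4)$, so (9) holds.

Given $P_k$, let $\Sigma=\mathbb E\tilde w\tilde w^\top$ and

$$u_k=-\frac{2\,\Sigma^{-1}\nabla f_{P_k}(z_{k+1})}{\theta^{k+1}\eta^k}.$$

Smoothness and (9) bound $\|u_k\|$ by a constant independent of $\theta$ and $\eta$. For each $w$, use the coordinate $t=(b-\langle\tilde w,z_k\rangle)/\eta^k$, and put $t_0=\theta^{k+1}\langle\tilde w,a_k\rangle\in[-1/2,1/2]$. On $[-1,1]$, define

$$\sigma_w=\operatorname{Unif}[t_0-\eta,t_0+\eta]+\tfrac12q_w(t)\,dt.$$

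Here $q_w$ is the linear combination of $1,t,\dots,t^{d-1},(t_0-t)_+$ determined by

$$\int t^j\,d\sigma_w=0\quad(0\le j<d),\qquad\int(t_0-t)_+\,d\sigma_w=\langle\tilde w,u_k\rangle. \tag{10}$$

These $d+1$ functions are linearly independent, and their Gram matrix is continuous in $t_0$. Its inverse is therefore bounded on $[-1/2,1/2]$. It follows that $|q_w|\le C_1$, where $C_1$ depends only on $d$ and $\mu$. Fix $\theta\le1/(2C_1)$.

Let $\nu_k$ be the signed measure on $(w,b)$ obtained by averaging $\theta^{k+1}\sigma_w$ over uniform $w$, and set $P_{k+1}=P_k+\nu_k$. The $w$-marginal is unchanged, and $\nu_k\ge\theta^{k+1}U_{k+1}-\frac12\theta^kU_k$. By (8) and (10), the gradient at $z_{k+1}$ changes by

$$\tfrac12\theta^{k+1}\eta^k\Sigma u_k=-\nabla f_{P_k}(z_{k+1}).$$

This proves (9) for $k+1$. The hard population uses $P_*=P_{K+1}$, and its minimizer is $z_{K+1}$.

*3) Detecting One Level.* Fix $j\ge1$ and all the $a_i$ except $a_{j-1}$. For every bounded $F$ that does not depend on $a_{j-1}$, we claim that

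$$\mathbb E_{a_{j-1}}\,\nu_j(F)^2\le C\eta^{d-1}\operatorname{Var}_{U_{j-1}}(F). \tag{11}$$

The measure $\nu_j$ has zero mass and is supported in slab $j-1$. We may therefore center $F$ under $U_{j-1}$ and set it to zero outside that slab. In the coordinate $(b-\langle\tilde w,z_{j-1}\rangle)/\eta^{j-1}$, the function is evaluated at $\langle\tilde w,\theta^ja_{j-1}\rangle+\eta t$.

By (10), $\sigma_w$ is affine in $u_j$. It is thus a combination, with bounded coefficients that do not depend on $w$, of $d+1$ families that do not depend on $a_{j-1}$. Each family satisfies the hypotheses of Lemma 2 after division by a constant. Since $\theta^ja_{j-1}$ has bounded density, Lemma 2 and Cauchy–Schwarz give (11).

*4) All Rounds.* For an encoder, let $F_o(w,b)$ be the probability of message $o$ on the record $(w,b+1)$. For every law $U$,

$$\sum_o\frac{\operatorname{Var}_U(F_o)}{U(F_o)}\le3\chi. \tag{12}$$

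Indeed, the sum is at most $\sum_o\sup F_o\le\min\{2^\beta,e^\varepsilon\}$. For $\varepsilon\le1$, it is also at most $(e^\varepsilon-1)^2\le3\varepsilon^2$. Terms with a zero denominator are omitted here and below, as their numerators vanish.

Compare the real experiment with an ideal one in which round $k$ uses $P_k$ in place of $P_*$. We have $P_*-P_k=\sum_{j=k}^K\nu_j$. Given the $a_i$ and the history, (9) bounds the $\chi^2$-divergence of an ideal message from a real one by

$$C\sum_{j=k}^K\sum_o\frac{\nu_j(F_o)^2}{U_{j-1}(F_o)}.$$

In the ideal experiment, $(a_{k-1},\dots,a_K)$ is independent of the earlier $a_i$ and of the encoders of round $k$. By (11) and (12), the displayed expression has expectation at most $C\chi\eta^{d-1}$ in that experiment.

Kullback–Leibler divergence is at most $\chi^2$-divergence. The chain rule, applied to the joint laws of the $a_i$ and the history, gives

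$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le CM\chi\eta^{d-1}.$$

Choose $\eta=c(M\chi)^{-1/(d-1)}$ with $c$ small. The two experiments are then within total variation $1/4$.

In the ideal experiment, $a_K$ is independent of $(\hat x,z_K)$. Thus $\|\hat x-z_{K+1}\|\ge\theta^{K+1}\eta^K/2$ with probability at least $1/2$. The same event has probability at least $1/4$ in the real experiment. The mean squared error is therefore $\Omega\big((M\chi)^{-2K/(d-1)}\big)$. ∎

### D. Approximate Privacy

We prove Remark 2. Only the lower bounds need attention. Put $u=n\varepsilon$ and $\delta'=ne^u\delta$, and let $Q$ be an encoder's output law on a fixed reference dataset. By group privacy, every other output law $P$ satisfies

$$\sum_o\big(P(o)-e^uQ(o)\big)_+\le\delta',\qquad\sum_o\big(e^{-u}Q(o)-P(o)\big)_+\le\delta'.$$

Clamp $P$ between $e^{-u}Q$ and $e^uQ$, and then restore its total mass within these limits. This changes $P$ by at most $\delta'$ in total variation. The modified encoders satisfy (2), and for $n=1$ also (12), up to absolute constants. These are the only privacy properties used above.

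We may assume that $\hat x\in\mathcal X$. The modification then changes the mean squared error by at most $4dKM\delta'\le4dKc/M$. For small $c$, this is less than half of either lower bound. ∎

## VI. Conclusion

We determined the minimax error under the budget $B=KM\beta$ for smooth, strongly convex private federated learning with fixed dimension and a fixed number of rounds. For $d\ge5$ and a fixed privacy level, the optimal $1/B$ rate takes exactly $\lceil d/2\rceil$ rounds, or $\lceil\log_2(1+d/4)\rceil$ with a Lipschitz Hessian. Short messages are optimal in the worst case, but they can be polynomially wasteful for Huber regression. The dependence on $d$ and $L/\mu$, larger values of $\delta$, and the logarithms in the three boundary cases remain open.
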